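# How Much Does the Cox Model Add to Covariate-adjusted Group Sequential Comparisons of Restricted Mean Survival Times?

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted mean survival time (RMST) summarizes a survival curve by its area up to a horizon $\tau$. In a randomized trial, standardizing a treatment-stratified Cox model estimates the RMST difference more precisely than the Kaplan-Meier method does. Part of this gain comes from the covariates and is available without any model. The rest comes from trusting the model. This paper bounds the second part by the first, at every analysis of a trial with staggered entry.

Suppose that the arms share a baseline hazard, as in local power calculations. Suppose also that this hazard is nondecreasing, or that every patient has at least one chance in six of surviving to $\tau$. We show that the model-free information is then at least the geometric mean of the Kaplan-Meier information and the Cox information. The inequality is sharp. For baseline hazards of arbitrary shape, we find the exact worst-case ratio of the two gains as a function of the highest individual risk. With nondecreasing baseline hazards, equal or not, the model never multiplies the information by more than $1+\sqrt2$. Without restrictions on shape or risk, essentially the entire gain can come from the model.

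## 1 Introduction

The difference between two restricted mean survival times (RMSTs) is the average event-free time gained by treatment during the first $\tau$ units of follow-up. It keeps this meaning when the hazard ratio changes over time, which makes it attractive when the treatment effect may be delayed or may wane.

Three estimators of this difference are available for group sequential (GS) trials. Murray and Tsiatis (1999) monitored the area between Kaplan-Meier curves. Zhang, Logan and Martens (2025) monitored the estimator of Zucker (1998), which averages fitted curves from a treatment-stratified Cox model, and reported power 5–10% above that of the unadjusted test. The third choice is an augmented or targeted estimator (Robins and Rotnitzky, 1992; Díaz et al., 2019; Tsiatis and Davidian, 2022). It can use the same Cox fit, but it stays consistent when the fit is wrong. We call it model-free.

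How much of the gain reported by Zhang et al. is due to the covariates, and how much to the model? For linear and logistic regression the question does not arise, because standardization in a randomized trial is already model-free (Rosenblum and van der Laan, 2010). Cox standardization is different. When the model holds, its variance falls below the model-free efficiency bound, and the extra precision exposes it to bias when the model fails.

The ordering of the three variances follows from semiparametric theory; see Tan (2007) for uncensored outcomes. Karrison and Kocherginsky (2018) and Ozenne et al. (2020) compared such estimators by simulation. Li, Li and Luedtke (2023) estimated the model-free gain from external data, and a recent preprint (arXiv:2612.17321) bounds the gain of a prediction-assisted Kaplan-Meier estimator by the predictiveness of the covariates. Without covariates, Miller (1983) and Meier et al. (2004) studied what a parametric model adds to the Kaplan-Meier estimator, Meng, Tian and Uno (2026) compared RMST and hazard ratio tests, and Li et al. (2026) studied RMST information under staggered entry. We know of no earlier upper bound on what the Cox model adds that is uniform over covariate distributions and baseline hazards.

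We give such bounds here. The three variances turn out to be second moments of one quantity, a patient's restricted mean residual life, averaged in three ways. This reduces the problem to inequalities for mixtures of exponential distributions. The proofs borrow the identity between variance and mean residual life (see Efron and Johnstone, 1990), the linear credibility estimator of Bühlmann (1967), its exactness under gamma mixing (Jewell, 1974), and the inequality of Chapman and Robbins (1951).

Section 2 states the results and their consequences for GS testing. Section 3 tabulates the constants, Section 4 gives a design example, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Methods

### 2.1 Data Notation

Each of $n$ patients has an arm $W\in\{0,1\}$ with $P(W=i)=\rho_i$, baseline covariates $\mathbf Z$, a calendar entry time $E$, an event time $T$ and a censoring time $C$. Survival time is denoted by $t$ and calendar time by $u$. Write $Y=T\wedge\tau$, let $\mathbb E_i$ denote expectation within arm $i$, and let
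$$G_i(u,t)=P(E\le u-t)\,P(C\ge t\mid W=i).$$
The treatment-stratified Cox model is
$$\lambda_i(t\mid\mathbf Z)=\lambda_{0i}(t)R,\qquad R=\exp(\boldsymbol\beta^T\mathbf Z),\qquad 0\le t\le\tau. \tag{1}$$
The conditional and marginal survival functions are $S_i(t\mid\mathbf Z)$ and $S_i(t)$. The target is $\Delta=\mathbb E_1Y-\mathbb E_0Y$. Conditions (A)–(D) of the Appendix are assumed throughout. They include censoring that is independent of the covariates, so that all three estimators are consistent.

### 2.2 Three Estimators of the RMST Difference

At calendar time $u$, let $V_K(u)$ be the asymptotic variance of the Kaplan-Meier estimator of $\Delta$, on the $\sqrt n$ scale. Let $V_C(u)$ be that of the Cox estimator $\hat\Delta_C(u)$. Let $V_A(u)$ be the efficiency bound when the law of $T$ given $(W,\mathbf Z)$ is unrestricted. Augmented estimators attain $V_A(u)$ when their working model is correct.

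Zhang et al. average the fitted curves over all $n$ covariate vectors. We average over the patients enrolled by time $u$, since only their covariates are known. This affects only the term $V_0$ below.

Define the restricted mean residual life
$$m_i(t,\mathbf Z)=\int_t^\tau \frac{S_i(y\mid\mathbf Z)}{S_i(t\mid\mathbf Z)}\,dy,$$
and its averages over those who survive to $t$ and those who fail at $t$:
$$\bar m_i(t)=\frac{\mathbb E\{S_i(t\mid\mathbf Z)m_i(t,\mathbf Z)\}}{\mathbb E\,S_i(t\mid\mathbf Z)},\qquad 
\tilde m_i(t)=\frac{\mathbb E\{RS_i(t\mid\mathbf Z)m_i(t,\mathbf Z)\}}{\mathbb E\{RS_i(t\mid\mathbf Z)\}}.$$

**Lemma 1.** *Under model (1),*
$$
\begin{aligned}
V_K(u)&=\sum_{i=0}^1\frac1{\rho_i}\mathbb E_i\frac{\bar m_i(Y)^2}{G_i(u,Y)},\\
V_A(u)&=\sum_{i=0}^1\frac1{\rho_i}\mathbb E_i\frac{m_i(Y,\mathbf Z)^2}{G_i(u,Y)}+V_0(u),\\
V_C(u)&=\sum_{i=0}^1\frac1{\rho_i}\mathbb E_i\frac{\tilde m_i(Y)^2}{G_i(u,Y)}+V_0(u)+V_\beta(u).
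\end{aligned}
$$
*Here $V_0(u)=\operatorname{Var}\{m_1(0,\mathbf Z)-m_0(0,\mathbf Z)\}/P(E\le u)$, and $V_\beta(u)\ge0$ is the cost of estimating $\boldsymbol\beta$. Both vanish if $\lambda_{00}=\lambda_{01}$. In all cases $V_C\le V_A\le V_K$.*

Lemma 1 puts known variance formulas in a common form. We study
$$s_Z(u)=1-\frac{V_A(u)}{V_K(u)},\qquad s_M(u)=1-\frac{V_C(u)}{V_A(u)}.$$
Thus $s_Z$ is the fraction of patients saved by using the covariates, and $s_M$ is the further fraction saved by trusting the model. If the baseline hazards are equal and $\boldsymbol\beta\ne\mathbf 0$, both fractions are positive.

### 2.3 Large-sample Bounds on the Contribution of the Model

For $L>0$ put
$$\theta_b(L)=\frac{2(e^L-1-L)}{L^2}-1,\qquad \theta_c(L)=\frac{2(e^L-1)}{L}-1.$$

**Theorem 1.** *Suppose that one of the following conditions holds in both arms, and define $\theta$ accordingly.*

- *(a) The baseline hazard $\lambda_{0i}$ is nondecreasing; $\theta=1$.*
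- *(b) $S_i(\tau\mid\mathbf Z)\ge e^{-L}$ almost surely; $\theta=\theta_b(L)$.*
- *(c) $S_i(\tau)\ge e^{-L}$; $\theta=\theta_c(L)$.*

*If $\lambda_{00}=\lambda_{01}$, then at every analysis time $u$,*
$$s_M(u)\le\theta\,s_Z(u). \tag{2}$$
*For unequal baseline hazards,*
$$s_M(u)\le\theta\Big\{s_Z(u)+\frac{V_0(u)}{V_K(u)}\Big\}\le\frac{\theta\,s_Z(u)}{\min(\rho_0,\rho_1)}. \tag{3}$$

The equal-baseline case gives the Pitman efficiencies for local treatment effects within model (1), proportional or not. The constant in (2) does not depend on the allocation ratio, accrual, censoring or number of covariates.

The next bound does not involve the strength of the covariates at all.

**Theorem 2.** *If both baseline hazards are nondecreasing, equal or not, then at every analysis time $u$,*
$$V_A(u)\le(1+\sqrt2)\,V_C(u).$$

The constants in cases (a) and (b) of (2) cannot be improved, and some restriction is necessary.

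**Theorem 3.** *Fix $\tau$, $u$, the allocation ratio, and the entry and censoring distributions. Consider models with equal baseline hazards and one bounded covariate.*

1. *For every $s\in(0,1/2)$ there is a sequence of models with constant baseline hazard along which $(s_Z,s_M)\to(s,s)$. Hence $\theta=1$ is optimal under (a), and the constant in Theorem 2 cannot be less than $2$.*
2. *For every $L>0$, the supremum of $s_M/s_Z$ under (b) equals $\theta_b(L)$. Under (c), it is at least $\max\{1,\theta_b(L)\}$.*
3. *There is a sequence of models along which $(s_Z,s_M)\to(0,1)$.*

### 2.4 Consequences for Group Sequential Testing

Under model (1), all three sequences of test statistics have independent increments (Murray and Tsiatis, 1999; Scharfstein, Tsiatis and Robins, 1997; Zhang et al., 2025). They can therefore be compared through their information curves $\mathcal I_K$, $\mathcal I_A$ and $\mathcal I_C$, where $\mathcal I(u)=n/V(u)$.

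**Corollary 1.** *Let $\lambda_{00}=\lambda_{01}$. If this hazard is nondecreasing, or if $S_i(\tau\mid\mathbf Z)\ge1/6$ almost surely, then for every $u$,*
$$\sqrt{\mathcal I_K(u)\,\mathcal I_C(u)}\;\le\;\mathcal I_A(u)\;\le\;\mathcal I_C(u).$$
*The value $1/6$ can be lowered to $e^{-L_*}\approx0.1664$, where $L_*$ is the positive root of $e^L=1+L+L^2$, and no further.*

Indeed, the left inequality is equivalent to $s_M\le s_Z$. The function $\theta_b$ is strictly increasing with $\theta_b(L_*)=1$, so Theorems 1 and 3 give the claim.

By the orthogonality argument of Hausman (1978), these bounds also limit the bias of the Cox-based test when the model is slightly wrong. For functions $g(t,i,\mathbf z)$ define
$$\langle g,g'\rangle=\sum_i\rho_i\,\mathbb E_i\{G_i(u,T)\,g(T,i,\mathbf Z)\,g'(T,i,\mathbf Z);\,T\le\tau\}.$$
Let $\mathcal T$ be the closed space of functions $k_i(t)+\mathbf b^T\mathbf z$, and let $d(g)$ be the distance from $g$ to $\mathcal T$. This distance is the drift of the efficient score test of model (1) against the departure $g$.

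**Corollary 2.** *Multiply the hazard in (1) by $\exp(n^{-1/2}g)$ with $g$ bounded, and let $\Delta_n$ be the resulting RMST difference. Then $\sqrt n\{\hat\Delta_C(u)-\Delta_n\}/\sqrt{V_C(u)}$ converges in distribution to $N(\xi,1)$ for some $\xi$. Under the conditions of Corollary 1,*
$$|\xi|\le d(g)\big\{\sqrt{V_K(u)/V_C(u)}-1\big\}^{1/2}.$$
*Under the conditions of Theorem 2, $|\xi|\le2^{1/4}d(g)$.*

The multiplier in the first bound uses only the two variances that Zhang et al. already estimate.

## 3 Numerical Values

The table evaluates the constants of Theorem 1. The first row applies when the stated probability is a lower bound for every patient's survival to $\tau$. The second applies when it is a lower bound only for marginal survival, which can be read from the Kaplan-Meier curves.

| $e^{-L}$ | 0.90 | 0.75 | 0.50 | 0.25 | 1/6 | 0.10 |
|---|---|---|---|---|---|---|
| $\theta_b(L)$ | 0.036 | 0.103 | 0.277 | 0.679 | 0.999 | 1.526 |
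| $\theta_c(L)$ | 1.109 | 1.317 | 1.885 | 3.328 | 4.581 | 6.817 |

Since $\theta_b(L)\sim L/3$ as $L\to0$, almost all of the gain is model-free when every patient is at low risk. The delayed-effect scenario of Zhang et al. has Weibull shapes 1.5 and 1.2, so its baseline hazards satisfy (a).

## 4 Example

In BMT CTN 1101, the trial re-analyzed by Zhang et al., two-year overall survival was 46% and 57% in the two arms. Consider planning a similar trial with $\tau=2$ years, using local power calculations at a common two-year survival of 50%. Suppose, for illustration, that the Kaplan-Meier analysis needs 400 patients and the Cox analysis needs 320. These two sample sizes are hypothetical and are not estimated from the trial.

Then $0.8=(1-s_Z)(1-s_M)\ge(1-s_Z)(1-\theta s_Z)$, which bounds $s_Z$ from below. For the same precision, the model-free analysis needs at most:

- 371 patients, with no further assumption, by (c);
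- 358 patients, if the baseline hazard is nondecreasing, by (a);
- 350 patients, if every patient's two-year survival probability is at least 25%, by (b).

In the last two cases, Corollary 2 limits the bias of the Cox estimator to $0.35\,d(g)$ standard errors.

## 5 Discussion

The precision gained by Cox standardization has two sources. With equal baseline hazards that do not decrease, or with no patient at very high risk, the model never saves a larger fraction of patients than the covariates do. The examples in which the model dominates combine early events, a long plateau and very high individual risks. A large gain over the Kaplan-Meier analysis in such a setting should not be attributed to the covariates without checking.

We have not determined three optimal constants. The one in Theorem 2 lies in $[2,1+\sqrt2]$, and the one in case (c) lies between $\max\{1,\theta_b(L)\}$ and $\theta_c(L)$. We also do not claim that (3) is sharp. All results concern first-order asymptotic variances. Covariate-dependent censoring is not covered, since the Kaplan-Meier benchmark is then inconsistent in general.

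# Appendix: Proofs of Theorems 1–3

## A Regularity Conditions

**(A)** Patients are independent and identically distributed, with $0<\rho_1<1$. The arm $W$ is independent of $\mathbf Z$, the entry time $E$ is independent of $(W,\mathbf Z,T,C)$, and $C$ is independent of $(T,\mathbf Z)$ given $W$.

**(B)** $\mathbf Z$ is bounded and has a nonsingular covariance matrix.

**(C)** Model (1) holds, with $\lambda_{0i}$ continuous on $[0,\tau]$ and $\Lambda_{0i}(\tau)=\int_0^\tau\lambda_{0i}>0$.

**(D)** $G_i(u,\tau)>0$ at each analysis time considered.

We fix $u$ and suppress it from the notation.

## B Proofs of Lemma 1 and Corollary 2

The formula for $V_K$ is the usual Kaplan-Meier variance
$$\sum_i\frac1{\rho_i}\int_0^\tau\frac{(\int_t^\tau S_i)^2}{S_i(t)G_i(t)}\,d\{-\log S_i(t)\}.$$

Let $M$ be a patient's counting process martingale, given $(W,\mathbf Z)$, for the data available at time $u$. Multiplying the hazard by $e^{\epsilon g}$ has score $\int_0^\tau g\,dM$, and two such scores have covariance $\langle g,g'\rangle$. By Fubini's theorem, the derivative of $\mathbb E_iY$ in $\epsilon$ is $-\mathbb E_i\{m_i(T,\mathbf Z)g(T,i,\mathbf Z);T\le\tau\}$. The derivative of $\Delta$ is therefore $\langle\psi_A,g\rangle$, where
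$$\psi_A(t,i,\mathbf z)=\frac{(-1)^im_i(t,\mathbf z)}{\rho_iG_i(t)}.$$
Perturbations of the law of $\mathbf Z$ have scores $I(E\le u)k(\mathbf Z)$ with $\mathbb Ek=0$. Their effect on $\Delta$ is represented by
$$\phi_0=I(E\le u)\{m_1(0,\mathbf Z)-m_0(0,\mathbf Z)-\Delta\}/P(E\le u).$$
These two families of scores are orthogonal to each other and to the scores for entry, allocation and censoring. Hence the efficient influence function is $\phi_0+\int\psi_A\,dM$, and its variance is the stated $V_A$.

For the Cox estimator we use the expansion of Zucker (1998), given for staggered entry in the proof of Theorem 2 of Zhang et al. (2025). In our notation, it says that $\hat\Delta_C$ is asymptotically linear with influence function $\phi_0+\int\psi_C\,dM$, where
$$\psi_C(t,i,\mathbf z)=\frac{(-1)^i\int_t^\tau\mathbb E\{RS_i(y\mid\mathbf Z)\}dy}{\rho_iG_i(t)\,\mathbb E\{RS_i(t\mid\mathbf Z)\}}+\boldsymbol\Psi^T\boldsymbol\Sigma^{-1}\{\mathbf z-\mathbf e_i(t)\}.$$
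Here $\mathbf e_i(t)=\mathbb E\{RS_i(t\mid\mathbf Z)\mathbf Z\}/\mathbb E\{RS_i(t\mid\mathbf Z)\}$, the matrix $\boldsymbol\Sigma$ is the Gram matrix of $\mathbf z-\mathbf e_i(t)$ under $\langle\cdot,\cdot\rangle$, and
$$\boldsymbol\Psi=\sum_i(-1)^i\int_0^\tau\!\!\int_0^y\mathbb E\big[RS_i(y\mid\mathbf Z)\{\mathbf Z-\mathbf e_i(t)\}\big]\,d\Lambda_{0i}(t)\,dy.$$

The first term of $\psi_C$ equals $(-1)^i\tilde m_i(t)/\{\rho_iG_i(t)\}$, the projection of $\psi_A$ on functions of $(t,i)$. The function $\mathbf z-\mathbf e_i(t)$ is orthogonal to all such functions, and Fubini's theorem gives $\boldsymbol\Psi=\langle\psi_A,\mathbf z-\mathbf e\rangle$. Thus $\psi_C$ is the projection of $\psi_A$ on $\mathcal T$. This gives the formula for $V_C$ with $V_\beta=\boldsymbol\Psi^T\boldsymbol\Sigma^{-1}\boldsymbol\Psi$, and
$$V_A-V_C=\|\psi_A-\psi_C\|^2\ge0.$$
Equal baseline hazards give $\boldsymbol\Psi=\mathbf 0$ and $V_0=0$. The inequality $V_A\le V_K$ follows from (7) below.

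For Corollary 2, a Taylor expansion shows that the log likelihood ratio is $n^{-1/2}\sum_j\int g\,dM_j-\|g\|^2/2+o_p(1)$. Also, $\sqrt n(\Delta_n-\Delta)\to\langle\psi_A,g\rangle$. Le Cam's third lemma gives the normal limit, with $\xi=\langle\psi_C-\psi_A,g\rangle/\sqrt{V_C}$. Since $\psi_C-\psi_A$ is orthogonal to $\mathcal T$,
$$|\xi|\le d(g)\,(V_A/V_C-1)^{1/2}.$$
Now apply Corollary 1, which gives $V_A/V_C\le\sqrt{V_K/V_C}$, or Theorem 2. ∎

## C Reduction to One Arm Without Censoring

A *one-arm model* consists of a law for $R$, a baseline hazard $\lambda$ with integral $\Lambda$, and a horizon $\tau$. Write $m_r(t)$ for the restricted mean residual life when $R=r$, and define $\bar m$ and $\tilde m$ as in Section 2.2. Put
$$v_K=\mathbb E\,\bar m(Y)^2,\qquad v_A=\mathbb E\,m_R(Y)^2,\qquad v_C=\mathbb E\,\tilde m(Y)^2.$$
Let $\mu_r$ and $\sigma_r^2$ be the mean and variance of $Y$ given $R=r$, and let $\bar\mu=\mathbb EY$.

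For any survival law with hazard $\lambda^*$, the restricted mean residual life satisfies $m'=\lambda^*m-1$. It follows that $Y-\mathbb EY=-\int m\,dM$ for its uncensored martingale, and so $\operatorname{Var}Y=\mathbb E\,m(Y)^2$. Applying this marginally and conditionally gives
$$v_K=\operatorname{Var}Y,\qquad v_A=\mathbb E\sigma_R^2,\qquad b:=v_K-v_A=\operatorname{Var}\mu_R. \tag{4}$$
Since $\tilde m(Y)=\mathbb E\{m_R(Y)\mid Y\}$, every function $h$ satisfies
$$v_A-v_C=\mathbb E\operatorname{Var}\{m_R(Y)\mid Y\}\le\mathbb E\{m_R(Y)-h(Y)\}^2. \tag{5}$$

**Removing censoring.** The patients of arm $i$ with $T>s$ form a one-arm model with hazard $\lambda_{0i}(s+\cdot)$ and horizon $\tau-s$. Its functions $m_r,\bar m,\tilde m$ are shifts of the original ones. It inherits each of (a), (b) and (c), with the same $L$. Denote its three variances by $v_\bullet^{(i,s)}$ for $\bullet\in\{K,A,C\}$.

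The function $1/G_i$ is nondecreasing and left-continuous. Hence $1/G_i(t)=\gamma_i([0,t))$ on $(0,\tau]$ for a finite measure $\gamma_i$, and $\gamma_i(\{0\})\ge1/P(E\le u)$. Define
$$\mathcal V_\bullet=\sum_i\frac1{\rho_i}\int_{[0,\tau)}S_i(s)\,v_\bullet^{(i,s)}\,\gamma_i(ds),\qquad \mathcal B=\mathcal V_K-\mathcal V_A.$$
The formulas of Lemma 1 and Fubini's theorem give
$$V_K=\mathcal V_K,\qquad V_A=\mathcal V_A+V_0,\qquad V_C\ge\mathcal V_C+V_0. \tag{6}$$
Both $m_0(0,\mathbf Z)$ and $m_1(0,\mathbf Z)$ decrease in $R$, so their covariance is nonnegative. Keeping only the atoms of $\gamma_i$ at zero and using (4), we obtain
$$\mathcal B\ge\sum_i\frac{\operatorname{Var}m_i(0,\mathbf Z)}{\rho_iP(E\le u)}\ge\frac{V_0}{\max_i\rho_i},
\quad\text{so}\quad V_K-V_A=\mathcal B-V_0\ge(\min_i\rho_i)\,\mathcal B. \tag{7}$$

**Changing the time scale.** In a one-arm model with $\Lambda(\tau)=0$, all three variances vanish. Otherwise, rescale $R$ and $\lambda$ so that $\Lambda(\tau)=1$. Let $X$ be exponential with rate $R$ given $R$, and put
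$$Q(x)=\sup\{t\le\tau:\Lambda(t)\le x\}.$$
Then $(R,Q(X))$ has the law of $(R,Y)$, and $\Lambda\{Q(x)\}=x$ for $x<1$. From now on we take $Y=Q(X)$ and regard $m_r$ and $\bar m$ as functions of $x$:
$$m_r(x)=\int_{(x,1]}e^{-r(y-x)}\,dQ(y),\qquad \mu_r=Q(0)+m_r(0). \tag{8}$$
These functions vanish for $x\ge1$, so (5) remains true with $X$ in place of $Y$.

Under (a), $\Lambda$ is convex and $Q$ is concave. In that case $dQ(y)=q(y)\,dy$, with $q$ nonincreasing and zero beyond $1$.

## D Proof of Theorem 1

**Lemma 2.** *In a one-arm model, let $0\le w\le1$ and $F(w)=w^2b+(1-w)^2v_A$. Then*
$$v_A-v_C\le\begin{cases}F(w)&\text{under (a)},\\ \theta_b(L)F(w)&\text{under (b)},\\ F(w)+\{\theta_c(L)-1\}\,wb&\text{under (c)}.\end{cases}$$

*Proof under (a).* For $r<r'$,
$$m_r(x)-m_{r'}(x)=\int_0^\infty(e^{-ry}-e^{-r'y})\,q(x+y)\,dy$$
lies between $0$ and $\mu_r-\mu_{r'}$. A variance is half the mean squared difference of two independent copies, so
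$$\operatorname{Var}\{m_R(X)\mid X\}\le\operatorname{Var}(\mu_R\mid X).$$
Comparing the conditional mean of $\mu_R$ with a linear estimator gives
$$v_A-v_C\le\mathbb E\{\mu_R-w\bar\mu-(1-w)Y\}^2=\mathbb E\{w(\mu_R-\bar\mu)-(1-w)(Y-\mu_R)\}^2=F(w).$$

*Proof under (b).* Here $R\le L$. For distinct $r,s\in(0,L]$ and $0\le x<y\le1$,
$$0\le\frac{e^{-r(y-x)}-e^{-s(y-x)}}{e^{-ry}-e^{-sy}}
=e^{(r+s)x/2}\,\frac{\sinh\{(r-s)(y-x)/2\}}{\sinh\{(r-s)y/2\}}\le(1-x)\,e^{(r+s)x/2}.$$
The last step holds because $\sinh(z)/z$ increases in $|z|$ and $(y-x)/y\le1-x$. By (8),
$$|m_r(x)-m_s(x)|\le(1-x)\,e^{(r+s)x/2}\,|\mu_r-\mu_s|.$$
Square this and integrate against $re^{-rx}$ over $[0,1]$. Since $\theta_b(L)=L\int_0^1(1-x)^2e^{Lx}dx$, we get
$$\mathbb E\big[\{m_r(X)-m_s(X)\}^2\mid R=r\big]\le\theta_b(L)\,\frac rL\,(\mu_r-\mu_s)^2. \tag{9}$$

The function $r\mapsto\mu_r$ is continuous and strictly decreasing, so some $s\in(0,L]$ satisfies $\mu_s=w\bar\mu+(1-w)\mu_L$. The chi-squared divergence of the exponential law with rate $L$ from that with rate $r$ is $(L-r)^2/\{r(2L-r)\}$, which is at most $L/r-1$. The Cauchy-Schwarz inequality therefore gives the Chapman-Robbins bound
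$$|\mu_r-\mu_L|\le\sigma_r\,(L/r-1)^{1/2}.$$
Write $\mu_r-\mu_s=w(\mu_r-\bar\mu)+(1-w)(\mu_r-\mu_L)$. A second use of the Cauchy-Schwarz inequality gives
$$(\mu_r-\mu_s)^2\le\frac Lr\big\{w^2(\mu_r-\bar\mu)^2+(1-w)^2\sigma_r^2\big\}.$$
Insert this in (9), average over $R$, and use (5) with $h=m_s$.

*Proof under (c).* Let $\varphi(x)=\mathbb Ee^{-Rx}$ and $p=-\varphi'$. Then $\log\varphi$ is convex, $p/\varphi$ is nonincreasing, and $\varphi(1)\ge e^{-L}$. Put $J=v_A-\mathbb E\{m_R(X)\bar m(X)\}$. Taking $h=w\bar m$ in (5) gives
$$v_A-v_C\le v_A-2w(v_A-J)+w^2v_K=F(w)+2wJ.$$
It suffices to prove that $J\le b\,(e^L-1-L)/L$.

We have $Y=Q(0)+\int I(X\ge y)\,dQ(y)$ and $\bar m(x)=\int_{(x,1]}\{\varphi(y)/\varphi(x)\}\,dQ(y)$. Hence $b$, $v_A$ and $\mathbb E(m_R\bar m)$ are integrals of symmetric kernels against $dQ(y)\,dQ(y')$ on $(0,1]^2$.

Fix $y\le y'$, and put $D=\varphi(y)$ and $A=\varphi(y+y')/\varphi(y')$. Log-convexity gives $A\ge D$. The kernel of $b$ is $\varphi(y')(A-D)$. The kernel of $v_A$ is
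$$\int_0^yp(y'+z)\,dz\le p(y')\int_0^y\frac{\varphi(y'+z)}{\varphi(y')}\,dz\le y\,p(y')\int_0^1A^v\,dv.$$
The kernel of $\mathbb E(m_R\bar m)$ is
$$\frac{p(y)\varphi(y')+p(y')\varphi(y)}2\int_0^y\frac{dx}{\varphi(x)}\ge p(y')\int_0^y\frac{\varphi(y)}{\varphi(x)}\,dx\ge y\,p(y')\int_0^1D^v\,dv.$$
In both displays, the first inequality uses the monotonicity of $p/\varphi$ and the second uses log-convexity.

By concavity,
$$A^v-D^v\le vD^{v-1}(A-D)\le v\,e^{L(1-v)}(A-D).$$
Also $y\,p(y')/\varphi(y')\le-\log\varphi(y)\le L$. The kernel of $J$ is therefore at most that of $b$ multiplied by
$$L\int_0^1v\,e^{L(1-v)}dv=\frac{e^L-1-L}{L}.$$
Integrating against $dQ\,dQ$ completes the proof. ∎

For fixed $w$, the inequalities of Lemma 2 are linear in $(v_K,v_A,v_C)$. They therefore also hold for $(\mathcal V_K,\mathcal V_A,\mathcal V_C)$. Choose $w=\mathcal V_A/\mathcal V_K$, for which
$$w^2\mathcal B+(1-w)^2\mathcal V_A=w\mathcal B=\mathcal V_A\mathcal B/\mathcal V_K.$$
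In all three cases, (6) now gives
$$V_A-V_C\le\mathcal V_A-\mathcal V_C\le\theta\,\mathcal V_A\mathcal B/\mathcal V_K\le\theta\,V_A\,\mathcal B/V_K.$$
Since $\mathcal B/V_K=s_Z+V_0/V_K$, this is the first inequality in (3). The second follows from (7), and (2) is the case $V_0=0$. ∎

## E Proof of Theorem 2

Let $\alpha=1/\sqrt2$ and $c=\sqrt2-1$, so that
$$c=\frac{\alpha}{1+\alpha}=2(\alpha-\alpha^2).$$
By (6), it suffices to prove $v_C\ge c\,v_A$ in a one-arm model satisfying (a). We use
$$h(x)=Q\{(1+\alpha)x\}-Q(x).$$
This is the time taken by the cumulative hazard to grow by the factor $1+\alpha$, truncated at the horizon. By (5), $v_C\ge\mathbb E(2m_Rh-h^2)$. It is thus enough to show, for every $r>0$, that
$$\mathbb E\{2m_r(X)h(X)-h(X)^2\mid R=r\}-c\,\sigma_r^2\ge0. \tag{10}$$

Since $Q$ is concave, $Q(x)-Q(0)=\int(x\wedge\ell)\,\eta(d\ell)$ for a positive measure $\eta$ on $(0,1]$. The component $x\wedge\ell$ contributes
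$$m_r^\ell(x)=I(x<\ell)\int_x^\ell e^{-r(y-x)}dy,\qquad h_\ell(x)=\min\{\alpha x,(\ell-x)^+\}$$
to $m_r$ and $h$. The left side of (10) is therefore the integral, against $\eta(d\ell)\,\eta(d\ell')$, of
$$\mathbb E\big(m_r^\ell h_{\ell'}+m_r^{\ell'}h_\ell-h_\ell h_{\ell'}\mid R=r\big)-c\operatorname{Cov}(X\wedge\ell,X\wedge\ell'\mid R=r). \tag{11}$$
The expansion is legitimate because each of the four terms has constant sign and a finite integral. We show that (11) is nonnegative.

Let $\ell\le\ell'$ and $H_\ell(y)=\int_0^yh_\ell$. The covariance in (11) equals
$$\int_0^\ell\!\!\int_0^{\ell'}\{e^{-r(x\vee x')}-e^{-r(x+x')}\}\,dx'\,dx=r\int_0^\infty e^{-ry}k(y)\,dy,$$
where $k(y)$ is the area of the part of $[0,\ell]\times[0,\ell']$ on which $x\vee x'<y<x+x'$. Explicitly,
$$k(y)=\begin{cases}y^2/2,&y\le\ell,\\ \ell^2/2,&\ell\le y\le\ell',\\ \{(\ell+\ell'-y)^+\}^2/2,&y\ge\ell'.\end{cases}$$
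By Fubini's theorem, (11) equals $r\int_0^\infty e^{-ry}f(y)\,dy$, with
$$f(y)=I(y<\ell)H_{\ell'}(y)+I(y<\ell')H_\ell(y)-h_\ell(y)h_{\ell'}(y)-c\,k(y).$$

Since $H_\ell(\ell)=c\ell^2/2$, we have $f=0$ on $(\ell,\ell')$. On $(\ell',\infty)$ we have $f\le0$, and its integral there is $-c\ell^3/6$.

On $(0,\ell)$ put $\delta=\{(1+\alpha)y-\ell\}^+$ and $\delta'=\{(1+\alpha)y-\ell'\}^+$, so that $0\le\delta'\le\delta\le\alpha y$. Then
$$h_\ell=\alpha y-\delta,\qquad H_\ell=\frac{\alpha y^2}2-\frac{\delta^2}{2(1+\alpha)},$$
and likewise for $\ell'$. The terms in $y^2$ cancel because $c=2(\alpha-\alpha^2)$, leaving
$$f=\delta\Big\{\alpha y-\frac{\delta}{2(1+\alpha)}\Big\}+\delta'\Big\{\alpha y-\delta-\frac{\delta'}{2(1+\alpha)}\Big\}. \tag{12}$$
This is nonnegative, because $\alpha y\delta\ge(\delta^2+\delta'^2)/2$ and $\alpha y\ge\delta$.

The first term of (12) has integral $\alpha^3\ell^3/\{3(1+\alpha)\}=c\ell^3/6$ over $(0,\ell)$. For the second term, put $z=y-\ell'/(1+\alpha)$ and $z_0=\{\ell-\ell'/(1+\alpha)\}^+$. Wherever $\delta'>0$, we have $\delta'=(1+\alpha)z$ and $\alpha y-\delta=z_0-z$. Its integral is therefore
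$$(1+\alpha)\int_0^{z_0}z\,(z_0-3z/2)\,dz=0.$$

Thus $\int_0^\infty f=0$, with $f\ge0$ before $\ell$ and $f\le0$ after $\ell$. Consequently
$$\int_0^\infty e^{-ry}f(y)\,dy\ge e^{-r\ell}\int_0^\infty f(y)\,dy=0,$$
which proves (10). ∎

## F Proof of Theorem 3

Take $Z=\log R$ and $\beta=1$. In each construction, the events before $\tau$ concentrate near time zero. By bounded convergence, the weights $1/G_i$ then contribute the same limiting factor $\sum_i\{\rho_iG_i(0+)\}^{-1}$ to all three variances. It suffices to compute $v_K$, $v_A$ and $v_C$.

**Part 1.** Let $k=1/s>2$. Let $R$ have the gamma law with shape $k$ and rate $1$, conditioned to lie in $[1/j,j]$. Let the constant baseline hazard $\lambda$ tend to infinity, and measure time in units of $1/\lambda$. Then $m_r\to1/r$ boundedly, and the limiting variances are
$$v_K=2\,\mathbb ER^{-2}-(\mathbb ER^{-1})^2,\qquad v_A=\mathbb ER^{-2},\qquad v_C=\int_0^\infty\frac{(\mathbb Ee^{-Rt})^2}{\mathbb E(Re^{-Rt})}\,dt.$$
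Now let $j\to\infty$. By the Cauchy-Schwarz inequality, the last integrand is at most $\mathbb E(R^{-1}e^{-Rt})$. This is bounded by a constant multiple of its value under the full gamma law, which is integrable because $k>2$. Dominated convergence gives
$$v_K\to\frac{k}{(k-1)^2(k-2)},\qquad v_A\to\frac1{(k-1)(k-2)},\qquad v_C\to\frac1{k(k-2)}.$$
Both successive ratios equal $1-1/k$, so $(s_Z,s_M)\to(s,s)$. Letting $k\downarrow2$ makes $V_A/V_C$ approach $2$.

**Part 2.** Let the baseline hazard be continuous, supported in $[0,\epsilon]$, and of integral $1$. As $\epsilon\to0$, $m_r(x)\to\tau e^{-r(1-x)}$ uniformly on $x<1$. Dropping the factor $\tau^2$, and with $\varphi$ and $p$ as in Section D, the limiting variances are
$$v_K=\varphi(1)\{1-\varphi(1)\},\qquad v_A=\varphi(1)-\varphi(2),\qquad v_C=p(1)^2\int_0^1\frac{dx}{p(x)}. \tag{13}$$

Let $R=r$ with probability $\pi$, and $R=r'\ne r$ otherwise. Write $p_r(x)=re^{-rx}$. By (4) and (5), $b=\pi(1-\pi)(e^{-r}-e^{-r'})^2$ and
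$$v_A-v_C=\int_0^1\frac{\pi(1-\pi)\,p_rp_{r'}}{\pi p_r+(1-\pi)p_{r'}}\,\{e^{-r(1-x)}-e^{-r'(1-x)}\}^2\,dx.$$
As $\pi\to0$, we have $v_A/v_K\to1$, and hence
$$\frac{s_M}{s_Z}\to\int_0^1re^{-rx}\left\{\frac{e^{-r(1-x)}-e^{-r'(1-x)}}{e^{-r}-e^{-r'}}\right\}^2dx. \tag{14}$$

Take $r=L$ and let $r'\uparrow L$. Condition (b) holds, and (14) tends to $L\int_0^1(1-x)^2e^{Lx}dx=\theta_b(L)$. Together with Theorem 1, this identifies the supremum under (b).

The same models satisfy (c). Condition (c) also holds for any $r$ if $r'<L$ and $\pi$ is small, and (14) tends to $1$ as $r\to\infty$. This gives the lower bound under (c).

**Part 3.** In (13), let $R$ take the values $\ell$ and $\kappa\ell$, where $\kappa>1$. Choose their probabilities $\pi_1,\pi_2$ so that
$$a:=\pi_1e^{-\ell}=\kappa\,\pi_2e^{-\kappa\ell}.$$
Then $v_K\le\varphi(1)$ and $v_A\ge(1-e^{-\ell})\varphi(1)\ge(1-e^{-\ell})a$. Also $p(1)=2\ell a$ and $p(x)\ge\ell a\,e^{\kappa\ell(1-x)}$, so $v_C\le4a/\kappa$. Hence
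$$s_Z\le e^{-\ell},\qquad 1-s_M\le\frac4{\kappa(1-e^{-\ell})}.$$
Let $\ell$ and $\kappa$ tend to infinity. ∎
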